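# Minimax Regret for Deadline-Constrained Online Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online allocation in a lossless store whose arrivals must each be served within $H$ rounds. Arrivals and jointly convex costs are adversarial, and the benchmark is the best fixed distribution over service ages. For state and action marginals bounded by $L_x$ and $L_u$, Asgari obtained regret $O(L_u\sqrt{HT}+L_xH^{3/2}\sqrt T)$ over $T\ge H$ rounds. We give a controller that needs no cost bounds and no horizon, and whose data-dependent guarantee is never of larger order. When the state marginals are nonnegative, its regret is $O(\sqrt{L_u(L_u+L_x)HT}+(L_u+L_x)H)$, which removes a factor of $H$ from the storage term. We then characterize the minimax regret, up to universal constants, for every interval of state marginals and every action bound. The characterization holds for $T\ge\max\{H,3\}$, with $T\ge2H$ required for strictly negative intervals. It settles both minimax questions left open by Asgari. In particular, the rate for consumption-only costs is $\Theta(L_u\sqrt{HT})$.

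## 1 Introduction

A store with a service deadline lets a controller wait for a cheap round, but only for a limited time. Waiting also changes the storage cost. When both costs are revealed after the decision, the controller must learn how long to wait, and a longer deadline makes each mistake more expensive. This paper asks how the price of learning grows with the deadline.

We use the model of Asgari [3]. At most one unit arrives per round, and it must be consumed during the following $H$ rounds. Each round has a convex cost of the stored and consumed amounts. The controller competes with policies that divide all arrivals among the service ages in fixed proportions.

The main theorem of [3] gives regret $O(L_u\sqrt{HT}+L_xH^{3/2}\sqrt T)$. Its second term is tight when storage can be both charged and rewarded. In a packet buffer, however, additional backlog is never a benefit. For such costs the known upper bound still grew as $H^{3/2}$, and the known lower bounds did not grow with $H$.

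The improvement comes from an asymmetry in the dynamics. A controller can reduce its stock in one round, whereas rebuilding stock may take $H$ rounds. Our controller maintains a target age distribution and immediately serves whatever it holds in excess of that target. Lasting tracking errors are therefore shortfalls, which add no storage cost when the state marginals are nonnegative. Large storage charges can still move the target sharply, but only toward earlier service. The mean service age is bounded, so the total movement is controlled by the smaller steps in the opposite direction.

### 1.1 Contributions and organization

Our results are as follows.

1. **A stronger general regret bound.** Theorem 6.5 bounds regret by the realized marginals and treats their positive and negative parts separately. It implies the rate of [3, Theorem 6.5] without knowledge of $L_x$, $L_u$, or $T$. For nonnegative state marginals, the same controller has regret $O((L_u+L_x)\sqrt{HT})$.

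2. **The consumption-only rate.** Theorem 9.1 proves an $\Omega(L_u\sqrt{HT})$ lower bound, answering the main open question of [3].

3. **The minimax rate for every range of marginals.** For state marginals in any interval $[\alpha,\beta]$, Theorem 9.3 gives the rate
$$\Theta\Big(L_u+\min\big\{DT,\sqrt{kDET}\big\}\Big),$$
with $k,D,E$ defined in (7.1). This includes the nonnegative class whose rate is left open in [3, Section 10.4].

Table 1 displays four special cases.

*Table 1: Orders of regret for $L_u=1$.*

| State marginals | Lower bound from [3] | Upper bound from [3] | Minimax rate |
|---|---|---|---|
| $\{0\}$ | $\sqrt T$ | $\sqrt{HT}$ | $\sqrt{HT}$ |
| $[0,1]$ | $\sqrt T$ | $H^{3/2}\sqrt T$ | $\sqrt{HT}$ |
| $[-1,0]$ | $\sqrt T$ | $H^{3/2}\sqrt T$ | $\min\{T,H\sqrt T\}$ |
| $[-1,1]$ | $H^{3/2}\sqrt T$ | $H^{3/2}\sqrt T$ | $H^{3/2}\sqrt T$ |

Section 2 reviews earlier work, and Sections 3 and 4 give the model and examples. The controller is defined in Section 5 and analyzed in Section 6. Section 7 exploits a known range of marginals, Section 8 treats implementation, and Section 9 proves the lower bounds. Sections 10 and 11 close the paper.

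## 2 Related Work

The controller and the lower bounds draw on several existing techniques. We identify them here and then state what is added.

### 2.1 Deadline-constrained allocation

Fixed age distributions are the scheduling filters of Khojastepour and Sabharwal [11]. Asgari [3] formulated the regret problem studied here and introduced the balanced tree of service ages. That controller routes each arrival through the tree and waits for an age interval to end before updating its split.

For state marginals in $[\lambda,\lambda+V]$ with $\lambda\ge0$, Theorem 7.3 of [3] gives $O((L_u+KV)\sqrt{KT})$, where $K\le H$ is a shortened deadline. The lower bounds in [3] are $\Omega(L_u\sqrt T)$ for consumption-only costs, $\Omega(L_xH^{3/2}\sqrt T)$ for signed storage costs, and linear regret for rare spikes of size proportional to $T$ at $H=2$.

We retain the tree, but use it to learn a target from undelayed feedback. Lemma 7.2 below adapts the deadline-shortening argument of [3]. Our general lower bound combines the charge-then-reward block and the rare spike of that paper with a new service-price component.

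### 2.2 Storage control and hidden targets

Comparing a controller with the trajectory of its current fixed policy, and paying for parameter movement, is standard in learning with memory and nonstochastic control [1, 2, 13]. The papers [4, 5] apply this approach to a leaking store. For retention time $\tau$ and fixed symmetric cost bounds, [5] establishes the minimax rate $\Theta(\sqrt T\min\{T,\tau\}^{3/2})$. That model has no deadlines, and its bounds do not distinguish the signs of the state marginals.

Our service rule is an instance of the hidden-target principle from inventory learning, used by Huh and Rusmevichientong [9] and developed for general convex sets by Pineci and Xu [14]. Those analyses control the distance to the target by a queueing recursion. We use a similar recursion and price the two signs of the tracking error separately.

### 2.3 Trees, movement, and delay

The node update is projected gradient descent [16]. The tree identity is that of [3, Lemma 6.3], which descends from counterfactual and laminar regret decompositions [17, 8]. Trees have been used to limit movement on a line by Koren, Livni, and Mansour [12]. Bounding movement in one direction and recovering the other by a potential is familiar from metrical task systems [6].

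Doubling schemes for first-order bounds with unknown ranges appear in [7]. Interleaved learners and losses held constant over blocks are standard tools for delayed feedback [15, 10].

### 2.4 Scope of the contribution

The new results are the sign-sensitive bound of Theorem 6.5, the lower bounds of Section 9, and the resulting minimax characterization. For the symmetric class $|\zeta^x|\le L_x$, they show that the order obtained in [3] is optimal jointly in $L_x,L_u,H,T$. Any improvement in order must therefore use more than the magnitudes of the marginals. Our numerical constants are not optimized and exceed those of [3] on that class.

## 3 Model, Information, and Benchmark

Write $[v]_+=\max\{v,0\}$, $[v]_-=\max\{-v,0\}$, and $[v]_0^1$ for the projection of $v$ onto $[0,1]$. Throughout, $2\le H\le T$.

### 3.1 Dynamics, deadlines, and joint costs

The state $x_t$, service $u_t$, and arrival $w_t\in[0,1]$ satisfy $x_1=0$ and $x_{t+1}=x_t-u_t+w_t$. Let $W_t=\sum_{s\le t}w_s$ and $U_t=\sum_{s\le t}u_s$, both zero for $t\le0$. Then $x_t=W_{t-1}-U_{t-1}$.

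Arrival $s$ must be served in rounds $s+1,\dots,s+H$. This forces
$$u_t\ge0,\qquad W_{t-H}\le U_t\le W_{t-1}.\tag{3.1}$$
Conversely, if (3.1) holds, serving the oldest resource first meets every deadline. We call such a trajectory *deadline feasible*. It stays in $\mathcal D_H=\{(x,u):0\le u\le x\le H\}$.

The controller chooses $u_t$ and then observes $w_t$ and a convex function $c_t:\mathcal D_H\to\mathbb R$. It pays $c_t(x_t,u_t)$, and an oracle supplies a joint subgradient $(\zeta_t^x,\zeta_t^u)$ of $c_t$ at $(x_t,u_t)$. An instance belongs to the class $\mathcal C(\alpha,\beta,L_u)$ if the oracle's selections always satisfy
$$\alpha\le\zeta^x\le\beta,\qquad|\zeta^u|\le L_u.$$
Here $\alpha\le\beta$ are arbitrary reals and $L_u\ge0$. Theorem 6.5 does not use these bounds.

### 3.2 Fixed age policies and linearization

For $\mathbf m$ in the probability simplex $\Delta_H$, set
$$U_t(\mathbf m)=\sum_im_iW_{t-i},\qquad u_t(\mathbf m)=\sum_im_iw_{t-i},\qquad x_t(\mathbf m)=W_{t-1}-U_{t-1}(\mathbf m).$$
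The regret on the realized arrivals and costs is
$$\mathrm{Reg}_T=\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{\mathbf m\in\Delta_H}\sum_{t=1}^Tc_t(x_t(\mathbf m),u_t(\mathbf m)).$$
Let $\mathbf e_i$ be the policy that serves at age $i$, and define
$$\ell_t(i)=\zeta_t^xx_t(\mathbf e_i)+\zeta_t^uu_t(\mathbf e_i)=\zeta_t^x\sum_{r=1}^iw_{t-r}+\zeta_t^uw_{t-i}.\tag{3.2}$$
Put $\widehat J(i)=\sum_{t\le T}\ell_t(i)$ and $\widehat J^{\rm on}=\sum_{t\le T}(\zeta_t^xx_t+\zeta_t^uu_t)$. Trajectories are affine in $\mathbf m$, so the subgradient inequality gives
$$\mathrm{Reg}_T\le\widehat J^{\rm on}-\min_{1\le i\le H}\widehat J(i).\tag{3.3}$$

### 3.3 Effective prices and the end of the horizon

After round $T$, arrivals and marginals are zero, and outstanding resource is served at no cost. Define the *effective price*
$$P_t=\zeta_t^u+\sum_{r\le t}\zeta_r^x.$$
A unit that arrives in round $s$ and is served in round $t$ contributes $P_t-\sum_{r\le s}\zeta_r^x$ to the linearized cost. The subtracted sum is the same for every policy. Schedules can therefore be compared through the effective prices at which they serve each unit.

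In the class $\mathcal C(\alpha,\beta,L_u)$, for $t<t'$ and $t\le T$,
$$d\alpha-2L_u\le P_{t'}-P_t\le d\beta+2L_u,\qquad d=\min\{t',T\}-t.\tag{3.4}$$
If $t'>T$, both occurrences of $2L_u$ can be replaced by $L_u$. For $t>T$, the price is constant.

## 4 Applications and Modeling Scope

Consider a transmitter with a convex energy function $\phi$ and cost
$$c_t(x,u)=\pi_t\phi(u)+\lambda_t[x-b_t]_+.$$
The energy price $\pi_t\ge0$, congestion weight $\lambda_t\in[0,L_x]$, and backlog tolerance $b_t$ may be adversarial. The state marginal is nonnegative but can vanish, so deadline shortening is unavailable. With fixed marginal bounds, the guarantee of [3] is sublinear when $H=o(T^{1/3})$. Corollary 6.6 extends this range to $H=o(T)$.

A penalty $\nu[b_t-x]_+$ for falling below a reserve level makes the state marginals lie in $[-\nu,L_x]$. As long as $\nu\le L_u/H$, Theorem 6.5 gives the same order of regret as without the penalty. As in [3], the resource is divisible and service has no rate limit.

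## 5 Cumulative Tracking and Multiscale Gradient Descent

Fix a *window* of ages $\mathcal W=\{a,\dots,a+k\}\subseteq\{1,\dots,H\}$ with $k\ge1$. The general controller uses $a=1$ and $k=H-1$.

### 5.1 Tracking a cumulative service curve

Before round $t$, the controller holds a target distribution $\mathbf m_t$ on $\mathcal W$. It serves
$$u_t=[U_t(\mathbf m_t)-U_{t-1}]_+,\qquad\text{so that}\qquad U_t=\max_{1\le r\le t}U_r(\mathbf m_r).\tag{5.1}$$

**Proposition 5.1 (Exact feasibility).** *For any causal targets on $\mathcal W$, rule (5.1) is causal and deadline feasible. Moreover, $W_{t-a-k}\le U_t\le W_{t-a}$.*

*Proof.* The quantity $U_r(\mathbf m_r)$ uses only arrivals before round $r$ and lies in $[W_{r-a-k},W_{r-a}]$. Take the maximum over $r\le t$ and use the monotonicity of $W$. ∎

### 5.2 Age intervals and marginal feedback

Form a binary tree with root $\mathcal W$ and singleton leaves. An internal node $I=\{l,\dots,r\}$ has earlier child $I_{\rm L}=\{l,\dots,\lfloor(l+r)/2\rfloor\}$ and later child $I_{\rm R}=I\setminus I_{\rm L}$. If $I$ has depth $j$, its width $\kappa_I=r-l$ satisfies
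$$1\le\kappa_I\le k2^{-j}.\tag{5.2}$$

A split vector $\mathbf p$ assigns each internal node a fraction $p_I\in[0,1]$ for its **later** child. Products along root-to-leaf paths define a distribution on $\mathcal W$. For $f:\mathcal W\to\mathbb R$, put
$$F_{\{i\}}=f(i),\qquad F_I=(1-p_I)F_{I_{\rm L}}+p_IF_{I_{\rm R}},\qquad G_I(f,\mathbf p)=F_{I_{\rm R}}-F_{I_{\rm L}}.$$
Thus $G_I(f,\mathbf p)$ is an average of $f(i')-f(i)$ over $i\in I_{\rm L}$ and $i'\in I_{\rm R}$, with weights that do not depend on $f$.

The target $\mathbf m_t$ is the distribution of a split vector $\mathbf p_t$. The feedback at node $I$ is $g_{t,I}=G_I(\ell_t,\mathbf p_t)$, which is available at the end of round $t$.

### 5.3 Updating the splits

With marginals of nonpositive index equal to zero, define
$$E_t=\max_{s\le t}|\zeta_s^u|+\max_{s\le t}[\zeta_s^x]_++\max_{s\le t}\sum_{r=s-k+1}^s[\zeta_r^x]_-,\tag{5.3}$$
$$\gamma_t^\pm=|\zeta_t^u|+k[\zeta_t^x]_\pm,\qquad\Gamma_t=\min\Big\{\sum_{s\le t}\gamma_s^+,\ \sum_{s\le t}\gamma_s^-\Big\},\tag{5.4}$$
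$$\Phi_t=kE_t+\sqrt{kE_t\Gamma_t}.$$
The sequences $E_t,\Gamma_t,\Phi_t$ are nondecreasing.

**Algorithm 1** (Cumulative tracking on a window)

Initialize every split to $1/2$. In round $t$:

1. Compute $\mathbf m_t$ and serve the amount (5.1), oldest resource first.
2. Observe $w_t$ and $(\zeta_t^x,\zeta_t^u)$. Compute $\Phi_t$ and all $g_{t,I}$.
3. If $\Phi_t=0$, keep the splits. Otherwise let $\rho_t=2^{\lceil\log_2(3\Phi_t)\rceil}$, and at each internal node $I$ of depth $j$ set
$$p_{t+1,I}=\Big[p_{t,I}-\frac{2^{j/2}}{\rho_t}\,g_{t,I}\Big]_0^1.\tag{5.5}$$

## 6 Regret Analysis for General Joint Costs

An *epoch* is a maximal interval $\{t_1,\dots,t_2\}\subseteq\{1,\dots,T\}$ on which $\Phi_t>0$ and $\rho_t$ has a constant value $\rho$. Lemmas 6.2–6.4 concern one epoch and allow any splits and stock that the controller has reached at its start. In these lemmas, write
$$E=E_{t_2},\qquad\Gamma=\Gamma_{t_2},\qquad\chi=\sum_{j\ge0}2^{-j/2}=2+\sqrt2.$$

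### 6.1 The tree identity and regret of the targets

**Lemma 6.1 (Tree identity; cf. [3, 8]).** *Let $\mathbf p,\mathbf p'$ have distributions $\mathbf m,\mathbf m'$, and put $M_I'=\sum_{i\in I}m_i'$. For every $f$,*
$$\langle f,\mathbf m-\mathbf m'\rangle=\sum_{I\ \mathrm{internal}}M_I'\,(p_I-p_I')\,G_I(f,\mathbf p).$$

*Proof.* Since $M'_{I_{\rm R}}=p_I'M_I'$ and $M'_{I_{\rm L}}=(1-p_I')M_I'$, the term at $I$ equals $M_I'F_I-M'_{I_{\rm L}}F_{I_{\rm L}}-M'_{I_{\rm R}}F_{I_{\rm R}}$. The sum telescopes to $F_{\mathcal W}-\langle f,\mathbf m'\rangle$, and $F_{\mathcal W}=\langle f,\mathbf m\rangle$. ∎

For ages $i<i'$, equation (3.2) gives
$$\ell_t(i')-\ell_t(i)=\zeta_t^x\sum_{r=i+1}^{i'}w_{t-r}+\zeta_t^u(w_{t-i'}-w_{t-i}).$$
When both ages lie in $I$, the coefficient of $\zeta_t^x$ is in $[0,\kappa_I]$ and that of $\zeta_t^u$ is in $[-1,1]$. Averaging shows that, throughout the epoch,
$$[g_{t,I}]_\pm\le\gamma_t^\pm,\qquad|g_{t,I}|\le|\zeta_t^u|+\kappa_I|\zeta_t^x|\le\kappa_IE.\tag{6.1}$$

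**Lemma 6.2 (Target regret).** *For every $i\in\mathcal W$,*
$$\sum_{t=t_1}^{t_2}\big(\langle\ell_t,\mathbf m_t\rangle-\ell_t(i)\big)\le\frac{\chi\rho}2+2kE+\frac{2\chi kE\Gamma}\rho.$$

*Proof.* Choose splits $\mathbf p'$ with distribution $\mathbf e_i$. By Lemma 6.1, the left side equals $\sum_{I\ni i}\sum_tg_{t,I}(p_{t,I}-p_I')$. For a node of depth $j$, Lemma A.1, (5.2), and (6.1) bound the inner sum by
$$\frac{\rho\,2^{-j/2}}2+k2^{-j}E\Big(1+\frac{2\cdot2^{j/2}\,\Gamma}\rho\Big).$$
At most one node at each depth contains $i$. Sum over $j\ge0$. ∎

### 6.2 Movement and the mean service age

Let $\operatorname{dist}(\mathbf m,\mathbf m')$ be the supremum of $|\langle f,\mathbf m-\mathbf m'\rangle|$ over $1$-Lipschitz functions $f$ on $\mathcal W$. This is the Wasserstein distance. Since $i\mapsto W_{t-i}$ is $1$-Lipschitz,
$$|U_t(\mathbf m)-U_t(\mathbf m')|\le\operatorname{dist}(\mathbf m,\mathbf m')\qquad\text{for every }t.\tag{6.2}$$

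**Lemma 6.3 (Target movement).** *The total movement $\mathcal M=\sum_{t=t_1}^{t_2-1}\operatorname{dist}(\mathbf m_t,\mathbf m_{t+1})$ satisfies*
$$\mathcal M\le k+\frac{2\chi k\Gamma}\rho.$$

*Proof.* Let $\iota(i)=i$, and put $\theta_{t,I}=G_I(\iota,\mathbf p_{t+1})\in[1,\kappa_I]$. Every age in $I_{\rm R}$ exceeds every age in $I_{\rm L}$. Hence $|G_I(f,\mathbf p_{t+1})|\le\theta_{t,I}$ for each $1$-Lipschitz $f$. With $M_{t,I}=\sum_{i\in I}m_{t,i}$, define
$$Q_t^\pm=\sum_IM_{t,I}\,\theta_{t,I}\,[p_{t+1,I}-p_{t,I}]_\pm.$$
Lemma 6.1, applied with $\mathbf p=\mathbf p_{t+1}$ and $\mathbf p'=\mathbf p_t$, gives
$$\operatorname{dist}(\mathbf m_t,\mathbf m_{t+1})\le Q_t^++Q_t^-,\qquad\langle\iota,\mathbf m_{t+1}-\mathbf m_t\rangle=Q_t^+-Q_t^-.$$
The mean age lies in $[a,a+k]$. Summing the identity over $t_1\le t<t_2$ shows that $\sum_tQ_t^+$ and $\sum_tQ_t^-$ differ by at most $k$. Therefore
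$$\mathcal M\le k+2\min\Big\{\sum_tQ_t^+,\ \sum_tQ_t^-\Big\}.$$
By (5.5) and (6.1), a node of depth $j$ has $[p_{t+1,I}-p_{t,I}]_\pm\le2^{j/2}\gamma_t^\mp/\rho$. The masses at one depth sum to at most one, so
$$Q_t^\pm\le\sum_{j\ge0}k2^{-j}\,\frac{2^{j/2}\gamma_t^\mp}\rho=\frac{\chi k\gamma_t^\mp}\rho.$$
The definition of $\Gamma$ completes the proof. ∎

### 6.3 The cost of tracking

**Lemma 6.4 (One-sided tracking).** *With $\mathcal M$ as in Lemma 6.3,*
$$\sum_{t=t_1}^{t_2}\big(\zeta_t^xx_t+\zeta_t^uu_t-\langle\ell_t,\mathbf m_t\rangle\big)\le E(k+\mathcal M).$$

*Proof.* For $t_1\le t\le t_2$, define the stock shortfalls before and after service,
$$y_t=x_t(\mathbf m_t)-x_t=U_{t-1}-U_{t-1}(\mathbf m_t),\qquad z_t=U_t-U_t(\mathbf m_t).$$
By (5.1), $z_t=[y_t-u_t(\mathbf m_t)]_+$. Set $\omega_t=\operatorname{dist}(\mathbf m_{t-1},\mathbf m_t)$ for $t>t_1$, and adopt the conventions $\omega_{t_1}=k$ and $z_{t_1-1}=0$. Then $\sum_t\omega_t=k+\mathcal M$, and
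$$0\le z_t\le[y_t]_+,\qquad|y_t-z_{t-1}|\le\omega_t.\tag{6.3}$$
For $t>t_1$, the last inequality follows from (6.2). For $t=t_1$, it holds because $U_{t-1}$ and $U_{t-1}(\mathbf m_t)$ both lie in $[W_{t-1-a-k},W_{t-1-a}]$.

*Service error.* We have $u_t-u_t(\mathbf m_t)=z_t-y_t$. By (6.3),
$$|z_t-y_t|=|y_t|-z_t\le\omega_t+z_{t-1}-z_t.$$
Hence $\sum_t|u_t-u_t(\mathbf m_t)|\le\sum_t\omega_t$.

*Excess stock.* Since $z_{t-1}\ge0$, (6.3) gives $[y_t]_-\le\omega_t$.

*Missing stock.* We claim that
$$[y_t]_+\le\sum_{r=\max\{t_1,\,t-k+1\}}^t\omega_r.\tag{6.4}$$
If $t-k<t_1$, this follows by iterating (6.3). Otherwise use
$$y_t=\max_{s\le t-1}U_s(\mathbf m_s)-U_{t-1}(\mathbf m_t).$$
For $s\le t-1-k$, we have $U_s(\mathbf m_s)\le W_{s-a}\le W_{t-1-a-k}\le U_{t-1}(\mathbf m_t)$. For $t-k\le s\le t-1$, (6.2) gives
$$U_s(\mathbf m_s)-U_{t-1}(\mathbf m_t)\le U_{t-1}(\mathbf m_s)-U_{t-1}(\mathbf m_t)\le\sum_{r=s+1}^t\omega_r.$$
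This proves (6.4).

The summand in the lemma is at most
$$|\zeta_t^u|\,|u_t-u_t(\mathbf m_t)|+[\zeta_t^x]_+[y_t]_-+[\zeta_t^x]_-[y_t]_+.$$
After summation, each of these three terms is at most $\sum_t\omega_t$ times the corresponding maximum in (5.3), taken at time $t_2$. For the third term, insert (6.4) and exchange the sums. Each $\omega_r$ then multiplies $[\zeta_t^x]_-$ for at most $k$ consecutive rounds $t\le t_2$. ∎

### 6.4 General upper bounds

**Theorem 6.5 (Sign-sensitive regret).** *Algorithm 1 is deadline feasible. On every realized sequence, including one chosen adaptively,*
$$\widehat J^{\rm on}-\min_{i\in\mathcal W}\widehat J(i)\le40\,\Phi_T.\tag{6.5}$$
*In particular, with the full window and $k=H-1$,*
$$\boxed{\mathrm{Reg}_T\le40\Big(\sqrt{kE_T\Gamma_T}+kE_T\Big).}\tag{6.6}$$

*Proof.* Feasibility is Proposition 5.1. Rounds with $\Phi_t=0$ have zero marginals and contribute nothing. Fix $i\in\mathcal W$. By Lemmas 6.2–6.4, one epoch contributes at most
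$$\frac{\chi\rho}2+4kE+\frac{4\chi kE\Gamma}\rho$$
to $\widehat J^{\rm on}-\widehat J(i)$. Since $\rho\ge3(kE+\sqrt{kE\Gamma})$ and $\chi\ge3$, this is at most
$$\frac{\chi\rho}2+\frac{4\chi}3\big(kE+\sqrt{kE\Gamma}\big)\le\Big(\frac12+\frac49\Big)\chi\rho\le\frac{10}3\rho.$$
The epochs use distinct powers of two, whose sum is at most $2\rho_T\le12\Phi_T$. This proves (6.5), and (3.3) gives (6.6). ∎

**Corollary 6.6 (Signed and nonnegative state marginals).** *Suppose that $|\zeta_t^u|\le L_u$ and $|\zeta_t^x|\le L_x$ along the realized trajectory. Algorithm 1 with the full window satisfies*
$$\mathrm{Reg}_T\le80\,(L_u+HL_x)\sqrt{HT}.$$
*If the realized state marginals are also nonnegative, then*
$$\mathrm{Reg}_T\le40\sqrt{L_u(L_u+L_x)HT}+40(L_u+L_x)H\le80\,(L_u+L_x)\sqrt{HT}.$$

*Proof.* In general, $E_T\le L_u+HL_x$ and $\Gamma_T\le(L_u+HL_x)T$. With nonnegative state marginals, $E_T\le L_u+L_x$ and $\Gamma_T\le L_uT$. Substitute in (6.6) and use $k\le H\le T$. ∎

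## 7 Window Selection under Known Marginal Bounds

This section assumes a known class $\mathcal C(\alpha,\beta,L_u)$. Let $\sigma=\max\{\alpha,-\beta,0\}$ be the distance from zero to $[\alpha,\beta]$. Define
$$\begin{aligned}
k&=\begin{cases}H-1,&\sigma=0,\\ \min\{H-1,\max\{1,\lfloor2L_u/\sigma\rfloor\}\},&\sigma>0,\end{cases}\\[2pt]
D&=\begin{cases}2L_u+k\min\{-\alpha,\beta\},&\sigma=0,\\ [2L_u-\sigma]_+,&\sigma>0,\end{cases}\\[2pt]
E&=L_u+[\beta]_++k[\alpha]_-.
\end{aligned}\tag{7.1}$$
The number $k$ is the width of the useful range of ages. The number $D$ bounds the loss per unit of the safer extreme policy, and $E$ prices a unit of target movement. The rate to be established is
$$\Psi=L_u+\min\big\{DT,\sqrt{kDET}\big\}.$$
The definitions imply
$$k<H-1\ \Rightarrow\ (k+1)\sigma>2L_u,\qquad\quad D>0\ \Rightarrow\ k\sigma\le2L_u.\tag{7.2}$$
Use the window $\mathcal W=\{H-k,\dots,H\}$ if $\beta<0$, and $\mathcal W=\{1,\dots,k+1\}$ otherwise.

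### 7.1 Two comparison inequalities

**Lemma 7.1 (Extreme policies).** *Use $\mathbf e_1$ if $-\alpha\le\beta$, and $\mathbf e_H$ otherwise. Then $\mathrm{Reg}_T\le DT+L_u$.*

*Proof.* By (3.3), it suffices to compare with one other age. Let $t<t'$ be the two service rounds of an arrival. If $t>T$, the effective prices agree. If $t=T$, they differ by at most $L_u$, and this occurs for at most one arrival. If $t<T$, (3.4) bounds the loss per unit by $2L_u+d\min\{-\alpha,\beta\}$ with $1\le d\le H-1$. This is at most $D$, because $\min\{-\alpha,\beta\}=-\sigma$ when $\sigma>0$. ∎

**Lemma 7.2 (Restricting the comparator; cf. [3, Lemma 7.2]).** *For the window above,*
$$\min_{i\in\mathcal W}\widehat J(i)\le\min_{1\le i\le H}\widehat J(i)+(k+1)L_u.$$

*Proof.* We may assume $k<H-1$. Compare an age outside $\mathcal W$ with age $1$ if $\alpha>0$, and with age $H$ if $\beta<0$. The two service rounds $t<t'$ of each arrival satisfy $t'-t\ge k+1$.

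If $t\le T-k-1$, then $d\ge k+1$ in (3.4), and (7.2) shows that the extreme age has the lower price. If $t>T$, the prices agree. At most $k+1$ arrivals remain. They have $t'>T$, so the extreme age loses at most $L_u$ on each. ∎

### 7.2 Regret bound for the chosen window

**Theorem 7.3 (Upper bound for every class).** *For each class $\mathcal C(\alpha,\beta,L_u)$, there is a deterministic deadline-feasible controller with $\mathrm{Reg}_T\le82\,\Psi$.*

*Proof.* If $DT\le kE$, then $\Psi=L_u+DT$ and Lemma 7.1 applies. Assume $DT>kE$, so that $kE\le\sqrt{kDET}\le DT$.

Suppose first that $\sigma\le L_u$, and run Algorithm 1 on $\mathcal W$. Then $E_T\le E$ and
$$\Gamma_T\le T\big(L_u+k\min\{[\alpha]_-,[\beta]_+\}\big)\le DT.$$
By (3.3), (6.5), Lemma 7.2, and $(k+1)L_u\le2kE$,
$$\mathrm{Reg}_T\le40\sqrt{kDET}+42kE\le82\,\Psi.$$

Now suppose that $\sigma>L_u$. Then $k=1$ and $\mathcal W=\{a,a+1\}$. Serve a fraction $p_s$ of arrival $s$ at age $a+1$ and the rest at age $a$. Start from $p_1=p_2=1/2$ and set
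$$g_s=w_s(P_{s+a+1}-P_{s+a}),\qquad p_{s+2}=[p_s-\eta g_s]_0^1,\qquad\eta=\frac1{2\sqrt{DET}}.$$
This rule is causal, since $g_s$ is known before round $s+a+2$. For $i\in\mathcal W$,
$$\widehat J^{\rm on}-\widehat J(i)=\sum_sg_s\big(p_s-(i-a)\big).$$
Terms with $s+a>T$ vanish, and the term with $s+a=T$ is at most $L_u$. For the others, (3.4) gives $|g_s|\le2E$. It also gives $g_s\ge-D$ if $\alpha>0$, and $g_s\le D$ if $\beta<0$.

Apply Lemma A.1 separately to odd and even $s$. These terms total at most
$$\frac1\eta+4E+4\eta EDT=4\sqrt{DET}+4E\le8\sqrt{DET}.$$
With (3.3) and Lemma 7.2, this yields $\mathrm{Reg}_T\le8\sqrt{DET}+3L_u$. ∎

When $\alpha\le0\le\beta$ and $DT>kE$, the controller in this proof is Algorithm 1 with the full window. One controller therefore attains the rate $\Psi$ for all such classes simultaneously.

## 8 Implementation and Deadline Dependence

Algorithm 1 stores $k$ splits, the recent cumulative arrivals, the last $k$ state marginals, and a constant number of running totals. Prefix sums give all $\ell_t(i)$. An upward pass through the tree gives the feedback, and a downward pass gives the target. The controller uses one subgradient query and $O(H)$ arithmetic operations per round, with $O(H)$ memory. The implementation in [3] uses $O(H\log H)$ operations and memory.

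The three rates in Table 1 can be read from $\sqrt{kE_T\Gamma_T}$. The factor $\sqrt k$ is always present because shifting the target across the window displaces up to $k$ units of stock. Storage rewards contribute a second factor through $E_T$, since missing stock can persist for $k$ rounds. A third factor enters through $\Gamma_T$ only when storage costs push the target in both directions.

## 9 Lower Bounds and Minimax Implications

Each construction draws from finitely many sequences of arrivals and linear costs $c_t(x,u)=\zeta_t^xx+\zeta_t^uu$. The draw precedes the run and is independent of the controller's randomness. A lower bound on average regret therefore holds, in expectation over that randomness, for some fixed sequence. We attribute the controller's service to arrivals in oldest-first order.

### 9.1 A matching action-marginal lower bound

A price that stays constant until the deadline cannot be avoided once it is revealed. A whole batch can thus be exposed to one random sign.

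**Theorem 9.1 (Consumption-only lower bound).** *For $T\ge2H-1$, every causal deadline-feasible controller has an oblivious instance in $\mathcal C(0,0,L_u)$ with*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{L_u}8\sqrt{(H-1)(T-1)}.$$

*Proof.* Let $k=H-1$ and $N=\lfloor(T-1)/(2k)\rfloor\ge(T-1)/(4k)$. For $j=1,\dots,N$, put $s_j=2k(j-1)$ and draw an independent uniform sign $\varepsilon_j$. Batch $j$ consists of unit arrivals in rounds $s_j+1,\dots,s_j+k$. The cost is $\varepsilon_jL_uu$ in rounds $s_j+k+2,\dots,s_j+2k+1$. All other arrivals and costs are zero.

The batch can be served only in rounds $s_j+2,\dots,s_j+2k+1$. It costs the controller $\varepsilon_jL_uY_j$, where $Y_j$ is the amount left after round $s_j+k+1$. Since $Y_j$ is independent of $\varepsilon_j$, the expected online cost is zero. Policy $\mathbf e_1$ pays zero, and $\mathbf e_H$ pays $kL_u\sum_j\varepsilon_j$. By Lemma A.2,
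$$\mathbb E[\mathrm{Reg}_T]\ge\frac{kL_u}2\,\mathbb E\Big|\sum_j\varepsilon_j\Big|\ge\frac{kL_u}4\sqrt N\ge\frac{L_u}8\sqrt{k(T-1)}.\qquad∎$$

### 9.2 A lower bound for every range of state marginals

**Theorem 9.2 (General lower bound).** *Let $T\ge\max\{H,3\}$, and assume $T\ge2H$ if $\beta<0$. Every causal deadline-feasible controller has an oblivious instance in $\mathcal C(\alpha,\beta,L_u)$ with $\mathbb E[\mathrm{Reg}_T]\ge\Psi/1666$.*

*Proof.* Let $h$ be the point of $[\alpha,\beta]$ nearest zero, so $|h|=\sigma$.

First let a single unit arrive in round $T-1$. Use $c_t=hx$ for $t<T$ and $c_T=hx+\varepsilon L_uu$, with a uniform sign $\varepsilon$. The controller's expected cost is $h$, while the better of $\mathbf e_1,\mathbf e_2$ has expected cost $h-L_u/2$. This gives the lower bound $L_u/2$. It now suffices to prove, when $D>0$, the lower bound
$$\frac1{1664}\min\big\{DT,\sqrt{kDET}\big\}.\tag{9.1}$$

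*Step 1: The costs in one block.* Put
$$\alpha'=h-\alpha,\qquad\beta'=\beta-h,\qquad n=\lceil k/8\rceil,\qquad L'=L_u-(n-1)\sigma.$$
By (7.2), $(n-1)\sigma\le(k-1)\sigma/8\le(2L_u-\sigma)/8$. Hence
$$L'\ge\tfrac34L_u,\qquad2L'-(2n-1)\sigma=2L_u-\sigma-4(n-1)\sigma\ge\tfrac12(2L_u-\sigma).\tag{9.2}$$
Equations (7.1) and (7.2) also give
$$D=2L_u-\sigma+k\min\{\alpha',\beta'\},\qquad E\le3L_u+\beta'+k\alpha'.\tag{9.3}$$

A block has $4n-2$ rounds and is of type *low* or *high*. Its slopes appear in Table 2. The parameters $v\in[-L',L']$ and $\xi\in[0,\beta']$ are fixed in Step 2. The value $v'$ equals $v_{\rm lo}$ in a low block and $v_{\rm hi}$ in a high block, where
$$(v_{\rm lo},v_{\rm hi})=\begin{cases}(-L',0),&h\ge0,\\(0,L'),&h<0.\end{cases}$$

*Table 2: Slopes within a block. The second and last rows are empty when $n=1$.*

| Local rounds $r$ | $\zeta^x-h$, low | $\zeta^x-h$, high | $\zeta^u$ |
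|---|---|---|---|
| $1,\dots,n$ | $0$ | $0$ | $v-(r-n)h$ |
| $n+1,\dots,2n-1$ | $\xi$ | $\xi$ | $v-(r-n)h$ |
| $2n,\dots,3n-1$ | $-\alpha'$ | $\beta'\mathbf 1_{\{r=2n\}}$ | $v'-(r-3n+1)h$ |
| $3n,\dots,4n-2$ | $0$ | $0$ | $v'-(r-3n+1)h$ |

All state slopes lie in $[\alpha,\beta]$, and all action slopes have magnitude at most $L'+(n-1)\sigma=L_u$. The first half of the block, rounds $1,\dots,2n-1$, does not reveal the type.

Between consecutive rounds of the same half, the effective price changes by the later round's value of $\zeta^x-h$. Its minimum over the first half, denoted $P^{\rm early}$, is therefore attained throughout rounds $1,\dots,n$. Its minimum over the second half, denoted $P^{\rm late}$, is attained throughout rounds $3n-1,\dots,4n-2$.

Comparing local rounds $n$ and $3n-1$ shows that $Z=P^{\rm late}-P^{\rm early}$ equals $-A$ in a low block and $B$ in a high block, where
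$$\begin{aligned}A&=v-v_{\rm lo}-(2n-1)h-(n-1)\xi+n\alpha',\\B&=v_{\rm hi}-v+(2n-1)h+(n-1)\xi+\beta'.\end{aligned}$$

*Step 2: Balancing the two types.* The sum $S=A+B=L'+\beta'+n\alpha'$ does not depend on $(v,\xi)$. The largest value of $A$ occurs at $(v,\xi)=(L',0)$, and that of $B$ at $(-L',\beta')$. The numbers $A_{\max}-n\alpha'$ and $B_{\max}-n\beta'$ are, in some order,
$$2L'-(2n-1)\sigma\qquad\text{and}\qquad L'+(2n-1)\sigma.$$
By (9.2), both are at least $\frac38(2L_u-\sigma)$. Using (9.3) and $n\ge k/8$, we obtain
$$\min\{A_{\max},B_{\max},S\}\ge D/8,\qquad S\ge E/8.$$
As $(v,\xi)$ varies, $A$ covers the interval $[S-B_{\max},A_{\max}]$. Choose the point nearest $S/2$. Then
$$\min\{A,B\}=\min\{S/2,A_{\max},B_{\max}\}\ge\frac D{16},\qquad\max\{A,B\}\ge\frac E{16}.\tag{9.4}$$
Make each block high with probability $A/S$, independently. This gives $\mathbb E[Z]=0$.

*Step 3: Placing blocks and arrivals.* Since $3n-2\le k\le H-1$, the ages
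$$(i_1,i_2)=\begin{cases}(1,\ 3n-1),&h\ge0,\\(H-3n+2,\ H),&h<0\end{cases}$$
are admissible. Let $\Pi=4n-2+k\le12n$. Local round $r$ of block $j$ is round $i_1+(j-1)\Pi+r$, so $k$ rounds separate consecutive blocks. Use all $N$ blocks that end by time $T$. In every other round through $T$, set $(\zeta^x,\zeta^u)=(h,L_u)$.

For $j\le N$, batch $j$ consists of unit arrivals in rounds $(j-1)\Pi+1,\dots,(j-1)\Pi+n$. There are no other arrivals. Policy $\mathbf e_{i_1}$ serves the batch at price $P_j^{\rm early}$, and $\mathbf e_{i_2}$ serves it at price $P_j^{\rm late}$.

If $h\ge0$, the first block ends in round $4n-1$. This equals $3$ when $n=1$ and is at most $k$ otherwise. Thus $N\ge1$ and $T\le4n+N\Pi\le16nN$.

If $h<0$, the first block ends in round $H+n\le2H\le T$. Thus $N\ge1$ and $T\le H+n+N\Pi\le T/2+13nN$. In both cases,
$$nN\ge T/26.\tag{9.5}$$

*Step 4: Service outside the block.* We claim that a unit of batch $j$ pays at least $P_j^{\rm early}$ if it is served by local round $2n-1$, and at least $P_j^{\rm late}$ otherwise. Step 1 covers service within block $j$.

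Suppose $h\ge0$. The batch is unavailable before the block begins. Let $t$ be the block's last round, so that $P_t=P_j^{\rm late}$ and $\zeta_t^u\le0$. Consider an admissible service round $t'>t$. Necessarily $t'-t\le H-1$.

- If $t'-t\le k$, all slopes in rounds $t+1,\dots,t'$ are nonnegative, so $P_{t'}\ge P_t$.
- If $t'-t>k$, then $k<H-1$ and $\alpha=\sigma>0$. For $t'\le T$, (3.4) and (7.2) give $P_{t'}\ge P_t$. For $t'>T$, the same inequality follows from $\zeta_{t'}^u=0\ge\zeta_t^u$ and the nonnegativity of the state slopes.

Suppose $h<0$. All state slopes through round $T$ are negative, and every deadline in the batch falls within the block. Let $t'$ be the block's first round, so that $P_{t'}=P_j^{\rm early}$. Consider an admissible service round $t<t'$. Again $t'-t\le H-1$.

- If $t'-t\le k$, round $t$ lies outside all blocks. Then $\zeta_t^u=L_u\ge\zeta_{t'}^u$, so $P_t\ge P_{t'}$.
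- If $t'-t>k$, then $k<H-1$, and (3.4) and (7.2) give $P_t\ge P_{t'}$.

This proves the claim.

*Step 5: Regret.* Let $Y_j$ be the amount of batch $j$ that the controller has not served by the end of local round $2n-1$. It is independent of the type of block $j$. By Step 4, the controller's cost exceeds that of $\mathbf e_{i_1}$ by at least $\sum_jY_jZ_j$, which has mean zero.

The cost of $\mathbf e_{i_2}$ exceeds that of $\mathbf e_{i_1}$ by exactly $n\sum_jZ_j$. Lemma A.2, (9.4), and (9.5) now give
$$\begin{aligned}\mathbb E[\mathrm{Reg}_T]&\ge n\,\mathbb E\Big[\sum_jZ_j\Big]_-=\frac n2\,\mathbb E\Big|\sum_jZ_j\Big|\\&\ge\frac n{64}\min\big\{ND,\sqrt{NDE}\big\}\ge\frac1{64}\min\Big\{\frac{DT}{26},\sqrt{\frac{kDET}{208}}\Big\}.\end{aligned}$$
This implies (9.1). ∎

### 9.3 Minimax rates

Let $\mathfrak R_{T,H}(\alpha,\beta,L_u)$ be the infimum, over randomized causal deadline-feasible controllers, of the worst expected regret on oblivious instances in $\mathcal C(\alpha,\beta,L_u)$. Theorems 7.3 and 9.2 give the following.

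**Theorem 9.3 (Minimax regret).** *Let $H\ge2$ and $T\ge\max\{H,3\}$, with $T\ge2H$ if $\beta<0$. Then $\Psi/1666\le\mathfrak R_{T,H}(\alpha,\beta,L_u)\le82\,\Psi$. That is,*
$$\boxed{\mathfrak R_{T,H}(\alpha,\beta,L_u)=\Theta\Big(L_u+\min\big\{DT,\sqrt{kDET}\big\}\Big).}$$

**Corollary 9.4 (Special classes).** *Under the conditions of Theorem 9.3, the following hold with universal constants.*

*(a) For all $L_x,L_u\ge0$,*
$$\mathfrak R_{T,H}(-L_x,L_x,L_u)=\Theta\big(L_u\sqrt{HT}+L_xH^{3/2}\sqrt T\big).$$

*(b) For $0\le\lambda\le L_u$ and $V\ge0$, let $K=\min\{H,\lceil2L_u/\lambda\rceil\}$, with $K=H$ if $\lambda=0$. Then*
$$\mathfrak R_{T,H}(\lambda,\lambda+V,L_u)=\Theta\Big(\min\big\{L_uT,\sqrt{L_u(L_u+V)KT}\big\}\Big).$$

*(c) For $\lambda>L_u$ and $V\ge0$, let $\delta=[2L_u-\lambda]_+$. Then*
$$\mathfrak R_{T,H}(\lambda,\lambda+V,L_u)=\Theta\Big(L_u+\min\big\{\delta T,\sqrt{\delta(L_u+V)T}\big\}\Big).$$

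*(d) For $V\ge0$,*
$$\mathfrak R_{T,H}(-V,0,L_u)=\Theta\Big(\min\big\{L_uT,\sqrt{L_u(L_u+HV)HT}\big\}\Big).$$

*Proof.* Evaluate (7.1). In (a), $k=H-1$ and both $D$ and $E$ have order $L_u+HL_x$. Since $H\le T$, the square-root term determines the order. In (b), $k$, $D$, and $E$ have orders $K$, $L_u$, and $L_u+V$. In (c), $k=1$ and $D=\delta$, and $E$ has order $L_u+V$ whenever $\delta>0$. In (d), $k=H-1$, $D=2L_u$, and $E=L_u+kV$. ∎

Parts (b) and (c) cover the whole class considered in [3, Section 7]. In (b), the term $VK^{3/2}\sqrt T$ of the earlier upper bound is replaced by $\sqrt{L_uVKT}$.

## 10 Future Research Directions

Three questions remain. First, the window in Section 7 uses a known value of $\sigma$, and we have not shown that one controller attains $\Psi$ on all classes at once. Second, Lemma 6.4 relies on removing excess stock in a single round. A service-rate limit would make both signs of the tracking error persistent and may change the rates. Third, the prediction-error guarantee of [3] has no counterpart here, and combining it with Theorem 6.5 would require a movement bound for optimistic updates.

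## 11 Conclusion

The cost of learning under a service deadline depends on the signs of the storage marginals. A controller that tracks a cumulative service curve achieves a $\sqrt H$ dependence when storage is only charged, and it retains the optimal rate when storage can also be rewarded. The lower bounds show that the rate $\Psi$ is optimal up to universal constants for every interval of state marginals.

## A Supporting Lemmas

### A.1 Scalar gradient descent with a one-sided bound

**Lemma A.1.** *Let $\eta>0$, $p_1\in[0,1]$, and $p_{t+1}=[p_t-\eta g_t]_0^1$ for $t=1,\dots,N$. Suppose that $|g_t|\le G$ and $\min\{\sum_t[g_t]_+,\sum_t[g_t]_-\}\le\Gamma$. Then every $p^*\in[0,1]$ satisfies*
$$\sum_{t=1}^Ng_t(p_t-p^*)\le\frac1{2\eta}+G(1+2\eta\Gamma).$$

*Proof.* Optimality of the projection gives
$$\eta g_t(p_{t+1}-p^*)\le(p_t-p_{t+1})(p_{t+1}-p^*)\le\tfrac12(p_t-p^*)^2-\tfrac12(p_{t+1}-p^*)^2.$$
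Summing yields
$$\sum_tg_t(p_t-p^*)\le\frac1{2\eta}+G\sum_t|p_{t+1}-p_t|.$$
The total rise of the iterates is at most $\eta\sum_t[g_t]_-$, and their total fall is at most $\eta\sum_t[g_t]_+$. Rise and fall differ by at most one, so their sum is at most $1+2\eta\Gamma$. ∎

### A.2 Sums of two-point variables

**Lemma A.2.** *Let $Z_1,\dots,Z_N$ be independent mean-zero variables with values in $\{-A,B\}$, where $A,B>0$. Then*
$$\mathbb E\Big|\sum_jZ_j\Big|\ge\frac12\min\big\{N\min\{A,B\},\sqrt{NAB}\big\}.$$

*Proof.* We use the standard fourth-moment argument. Put $X=\sum_jZ_j$ and $C=\max\{A,B\}$. Since $\mathbb E[Z_j^2]=AB$ and $\mathbb E[Z_j^4]\le C^2AB$,
$$\mathbb E[X^2]=NAB,\qquad\mathbb E[X^4]\le NAB\,(C^2+3NAB).$$
Hölder's inequality gives $\mathbb E[X^2]\le(\mathbb E|X|)^{2/3}(\mathbb E[X^4])^{1/3}$. Therefore
$$\mathbb E|X|\ge\frac{NAB}{\sqrt{C^2+3NAB}}\ge\frac{NAB}{2\max\{C,\sqrt{NAB}\}}.\qquad∎$$
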